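# The Minimax Cost of Replicable Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of replicable reinforcement learning (RL) with linear function approximation, up to subpolynomial factors. For episodic linear MDPs with dimension $d$ and horizon $H$, we give a $\rho$-replicable algorithm that explores without a simulator and finds an $\varepsilon$-optimal policy in
$$\widetilde O\left((dH)^{o(1)}\frac{d^2H^4}{\varepsilon^2\rho^2}+\frac{\mathrm{poly}(d,H)}{\varepsilon\rho^2}\right)$$
episodes. We show that $\Omega(d^2H^4/(\varepsilon^2\rho^2))$ episodes are necessary. For discounted linear MDPs with a generative model, we prove an upper bound of $\widetilde O(d^{2+o(1)}/((1-\gamma)^3\varepsilon^2\rho^2))$ samples for both policy and $Q$-function estimation, again with a matching lower bound. Quadratic dependence on $d$ is needed even without replicability. Thus, in the minimax sense, replicability costs no extra power of the dimension in the leading term, even when the agent must explore.

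## 1 Introduction

How much more experience does an agent need if it must learn the same policy every time it is trained? Impagliazzo et al. (2022) made this question precise: an algorithm is *replicable* if two executions with independent data and shared internal randomness are likely to return identical outputs.

Karbasi et al. (2023) studied the question for tabular MDPs with a generative model. With $N$ state-action pairs, they obtained a policy from $\widetilde O(N^2/((1-\gamma)^5\varepsilon^2\rho^2))$ samples, which carries a factor $N$ beyond the non-replicable rate. They named linear MDPs and online RL among the directions left open.

The extra factor appears to be hard to avoid. The usual method estimates a parameter vector and then rounds it, and this loses a factor of the dimension already for Euclidean mean estimation (Hopkins et al., 2024). A linear MDP takes order $d^2$ samples to learn, so one might expect order $d^3$ with replicability. Exploration adds a second obstacle, since two executions form different estimates of which features can be reached. The published bounds are much larger than $d^3$ (Eaton et al., 2025).

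In this work, we show that the correct exponent is $2$, and we also find the correct dependence on the horizon, the accuracy and the replicability parameter.

Our main result concerns online exploration (Theorem 4.1). We treat all $H$ Bellman backups as one vector in dimension $dH$, and measure its error in a norm defined by the unknown dynamics. We show how to learn this norm to small *relative* error from a lower-order number of episodes. We then show how to steer the agent so that it measures a chosen linear functional of the vector. An adaptive rounding procedure uses these measurements to locate an output on which both executions agree. The exploration itself need not be replicable.

Next, we treat the discounted setting with a generative model (Theorem 5.1), where our bound has no lower-order term. Finally, we prove lower bounds for both settings that hold for all adaptive randomized algorithms (Theorem 6.1).

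**Table 1: Episodes for Online Policy Estimation (Leading Terms, Logarithms Omitted).**

| Property | Complexity | Source |
|---|---|---|
| Not replicable | $d^2H^3/\varepsilon^2$ | He et al. (2023) |
| Replicable | high-degree polynomial in $d,H,1/\varepsilon,1/\rho$ | Eaton et al. (2025) |
| Replicable | $(dH)^{o(1)}d^2H^4/(\varepsilon^2\rho^2)$ | Theorem 4.1 |
| Replicable, lower bound | $d^2H^4/(\varepsilon^2\rho^2)$ | Theorem 6.1 |

**Table 2: Samples for Policy Estimation with a Generative Model (Logarithms Omitted).**

| Property | Complexity | Source |
|---|---|---|
| Not replicable | $d^2/((1-\gamma)^3\varepsilon^2)$ | Kitamura et al. (2023) |
| Replicable (horizon $H$, core set size $k$) | $d^6k^3H^{23}/(\varepsilon^8\rho^2)$ | Eaton et al. (2025) |
| Replicable | $d^{2+o(1)}/((1-\gamma)^3\varepsilon^2\rho^2)$ | Theorem 5.1 |
| Replicable, lower bound | $d^2/((1-\gamma)^3\varepsilon^2\rho^2)$ | Theorem 6.1 |

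Our results are statistical: unlike Eaton et al. (2025), we do not claim polynomial running time. The online bounds match when $\varepsilon\le1/\mathrm{poly}(d,H)$, and we do not optimize this polynomial.

### 1.1 Related Works

**Replicability.** Replicable RL was introduced by Karbasi et al. (2023) and Eaton et al. (2023). Hopkins et al. (2025) gave a tabular episodic algorithm using $\widetilde O(|\mathcal S|^2|\mathcal A|\,\mathrm{poly}(H)/(\varepsilon^2\rho^2))$ samples, and a lower bound quadratic in $|\mathcal S|$. The work closest to ours is Eaton et al. (2025), which rounds ridge estimates and covariance matrices coordinate by coordinate.

Hopkins et al. (2024) connected replicability to isoperimetry and used adaptive sampling for the multiple coin problem. Our lower bound follows their geometric viewpoint and uses the Brunn–Minkowski inequality, as Vander Woude et al. (2023) do for partitions. Our amplification step follows Impagliazzo et al. (2022). Our selection of a matrix is correlated sampling from an exponential mechanism (Ghazi et al., 2021; Bun et al., 2023).

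**Exploration in Linear MDPs.** We build on the optimistic value iteration of Jin et al. (2020), with the bonus used as a reward (Wang et al., 2020). Wagenmaker et al. (2022) used first-order guarantees to move the cost of covering the features into a lower-order term. They also showed that order $d^2/\varepsilon^2$ episodes are necessary without replicability. Our regression weights are of the kind used by He et al. (2022), and our steering rule is Blackwell's (1956) approachability strategy.

**RL with a Generative Model.** The non-replicable rate for linear MDPs is due to Weisz et al. (2022) and Kitamura et al. (2023). We use the variance weighting of the latter, the total variance argument of Azar et al. (2013), monotone variance-reduced value iteration (Sidford et al., 2018), and its truncated form (Jin et al., 2024).

## 2 Setting

We write $|\cdot|$ for the Euclidean norm and $|y|_M=\sqrt{y^\top My}$. The letter $C$ denotes sufficiently large universal constants. The notation $\widetilde O$ hides polylogarithmic factors in the dimension, the horizon, $1/\varepsilon$, $1/\rho$ and $1/\delta$. Every factor $D^{o(1)}$ is at most $\exp(O(\sqrt{\log D\log\log D}))$ for $D\ge3$.

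### 2.1 Reinforcement Learning Setting

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and no bound depends on their sizes. The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. As in Karbasi et al. (2023), rewards are known and lie in $[0,1]$. For a kernel $P$, let $PV(s,a)$ and $\mathrm{Var}_PV(s,a)$ be the mean and variance of $V(s')$ for $s'\sim P(\cdot\mid s,a)$.

**Definition 2.1 (Episodic Linear MDP).** An episode starts at a fixed state $s_1$ and has $H$ steps, with rewards $r_h$ and unknown kernels $P_h$. We assume $|\phi|\le1$. For every $h$ and $V:\mathcal S\to\mathbb R$, there is a vector $\theta_h(V)$ with
$$P_hV=\langle\phi,\theta_h(V)\rangle,\qquad |\theta_h(V)|\le\sqrt d\,\|V\|_\infty.$$
The learner can only play episodes. A policy is $\varepsilon$-optimal if $V_1^\star(s_1)-V_1^\pi(s_1)\le\varepsilon$.

**Definition 2.2 (Discounted Linear MDP).** There is a discount factor $\gamma\in(0,1)$, a reward $r$ and an unknown kernel $P$ such that $PV$ is a linear function of $\phi$ for every $V$. A generative model returns a sample from $P(\cdot\mid s,a)$ for any requested pair. A policy is $\varepsilon$-optimal if $\|V^\star-V^\pi\|_\infty\le\varepsilon$. An estimate $\widehat Q$ is $\varepsilon$-optimal if $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$.

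### 2.2 Replicability

**Definition 2.3 (Replicable Algorithm; Impagliazzo et al., 2022).** An algorithm is $\rho$-replicable if, on every MDP, two executions with the same internal randomness and independent transitions have equal outputs with probability at least $1-\rho$.

We call an algorithm *$\rho$-canonical* if the MDP and a designated part of the internal randomness, the *seed*, determine a value that it returns with probability at least $1-\rho$. By a union bound, it is then $2\rho$-replicable.

This property composes. Consider a sequence of $\rho_i$-canonical calls with independent seeds, where each input depends on earlier outputs. Compare it with the run in which every call returns its canonical value. The first difference occurs at call $i$ with probability at most $\rho_i$, so the sequence is $\sum_i\rho_i$-canonical.

The next lemma lets us work at constant confidence. It is proved in Appendix A.

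**Lemma 2.4 (Amplification).** *Consider a base procedure that takes a seed $\xi$, uses at most $n$ samples or episodes, and returns a vector $v$ and a function $\widehat N$. For all $\varepsilon,\rho,\delta$, there is a $\rho$-canonical algorithm of cost $\widetilde O(n/\rho^2)$ with the following guarantee. Suppose that the MDP determines a norm, a vector $\theta$ and a function $Z$ such that, with probability at least $0.98$,*
$$v=Z(\xi),\qquad \|v-\theta\|\le\varepsilon,\qquad \tfrac12\|\cdot\|\le\widehat N\le2\|\cdot\|.$$
*Then the output is within $9\varepsilon$ of $\theta$ with probability at least $1-\delta$.*

The cost bound and the canonical property hold whether or not the supposition does.

## 3 Rounding from Adaptive Measurements

This section provides a tool used by both algorithms. Fix a norm $\|\cdot\|$ on $\mathbb R^D$, with dual $\|\cdot\|_*$, and an unknown vector $\theta$. A *measurement* of $w$ is any number within $1$ of $\langle w,\theta\rangle$. Its *cost* is $\|w\|_*^2$.

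For an invertible matrix $A$ and a standard Gaussian vector $g$, define
$$\ell(A)=(\mathbb E\|Ag\|^2)^{1/2},\qquad \ell_*(A)=(\mathbb E\|A^{-\top}g\|_*^2)^{1/2}.$$

**Theorem 3.1 (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3).** *For every norm on $\mathbb R^D$, some $A$ satisfies $\ell(A)\ell_*(A)\le\bar D:=CD\log(2D)$.*

Set $\Psi(A)=\max\{\ell(A),\ell_*(A)/\bar D\}$. After rescaling, Theorem 3.1 gives a matrix with $\Psi(A)\le1$.

Our rounding procedure arranges the coordinates in a shallow tree. At each node, shared heavy-tailed weights concentrate the possible outputs on a short list. Only differences between list members have to be measured. The proof is in Appendix B.

**Lemma 3.2 (Adaptive Rounding).** *There are $\kappa=D^{o(1)}$, a function $Z$ and a procedure* Round *with the following property. The procedure receives $A$ and a seed $\xi$, requests measurements adaptively, and is not told the norm. For every $\theta$, every norm and every way of answering, with probability at least $0.995$:*

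1. *it returns $Z(A,\xi,\theta)$;*
2. *$\|Z(A,\xi,\theta)-\theta\|\le\kappa\,\ell(A)$;*
3. *it requests at most $\kappa D$ measurements, of total cost at most $\kappa\,\ell_*(A)^2$.*

**Corollary 3.3.** *Let $\Psi(A)\le4$ and $R=256\kappa^3\bar D^2/\varepsilon^2$. Suppose that every $w$ with $\|w\|_*^2\le R$ can be measured with probability at least $3/4$ from $O(n_0+n_1\|w\|_*^2)$ fresh samples. Then, with a fixed budget of $\widetilde O(n_0\kappa D+n_1R)$ samples, with probability at least $0.99$ we obtain $Z(\varepsilon A/(4\kappa),\xi,\theta)$ and this vector is within $\varepsilon$ of $\theta$.*

*Proof.* Run Round with $\varepsilon A/(4\kappa)$. Answer each request by the median of $C\log(2\kappa D)$ attempts, and return $0$ if the budget is exceeded. Apply Lemma 3.2 to the run in which every wrong answer is replaced by the exact value. On the event in that lemma, the two runs differ only if one of the first $\kappa D$ requests has cost at most $R$ and is answered wrongly. This has probability at most $0.005$. ∎

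## 4 Replicable Policy Estimation with Exploration

**Theorem 4.1.** *Let $\varepsilon,\rho,\delta\in(0,1)$. There is a $\rho$-replicable algorithm that, on every episodic linear MDP, returns an $\varepsilon$-optimal deterministic policy with probability at least $1-\delta$. The number of episodes is always at most*
$$\widetilde O\left((dH)^{o(1)}\frac{d^2H^4}{\varepsilon^2\rho^2}+\frac{\mathrm{poly}(d,H)}{\varepsilon\rho^2}\right).$$

All proofs for this section are in Appendix C.

### 4.1 Learning the Norm

Let $D=dH$ and $\phi_h=\phi(s_h,a_h)$. For functions $g=(g_h)$ on $\mathcal S\times\mathcal A$, define
$$\mathcal N(g)=\max_\pi\mathbb E^\pi\sum_{h=1}^H|g_h(s_h,a_h)|,$$
where policies may be randomized and depend on the history. For $u=(u_h)\in\mathbb R^D$, we write $\mathcal N(u)$ for the value at $g_h=\langle\phi,u_h\rangle$.

Fix known functions $f_h:\mathcal S\to[-1,1]$ and a known number $\sigma^2$ with
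$$\mathcal N\big((\mathrm{Var}_{P_h}f_h)_h\big)\le\sigma^2.\tag{1}$$
We aim to estimate $\theta=(\theta_h(f_h))_h$, which satisfies $|\theta|\le\sqrt D$.

Rounding requires knowing $\mathcal N$ down to the scale $\varepsilon/\mathrm{poly}(D)$. A purely additive approximation at this scale would cost $\mathrm{poly}(D)/\varepsilon^2$ episodes and dominate the bound. Allowing a small relative error reduces the cost to $\mathrm{poly}(D)/\varepsilon$.

**Lemma 4.2 (Exploration).** *Let $\mu,\eta\in(0,1/4]$. There is a known number $B=\mathrm{poly}(D,\log(1/\mu))\ge1$ such that the following holds with*
$$\lambda=8B\sqrt D\,\mu/\eta,\qquad \|u\|=\mathcal N(u)+\lambda|u|,\qquad \bar\sigma^2=\sigma^2+BD\mu.$$
*From $\mathrm{poly}(D,1/\eta,\log(1/\mu))/\mu$ episodes, we can find a matrix $M=\mathrm{diag}(M_h)\succeq\mu^2I$, a function $\widehat N$, policies $(\pi_u)_{u\in\mathbb R^D}$ and a vector $\tilde\theta$ such that, with probability at least $0.997$:*

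*(a) the functions $b_h=|\phi|_{M_h^{-1}}$ satisfy $\mathcal N(b)\le B$;*

*(b) for every $u$, we have $|\widehat N(u)-\|u\||\le\eta\|u\|$ and*
$$\mathbb E^{\pi_u}\sum_h|\langle\phi_h,u_h\rangle|+\lambda|u|\ge(1-\eta)\|u\|;$$

*(c) $|\tilde\theta-\theta|_M^2\le2\mu\bar\sigma^2/B$.*

### 4.2 From Episodes to Measurements

To measure $w$, the agent tracks the difference between $w$ and the signed features it has observed. In each episode it plays a policy $\pi_u$ that pushes this difference toward zero. The estimate $\tilde\theta$ corrects for what remains.

**Lemma 4.3 (Measurement).** *Assume (a)–(c) and $\lambda^2\le\mu$. Every $w$ with $16\lambda\sqrt D\,\|w\|_*\le1$ can be measured with probability at least $3/4$ from $O(1+\bar\sigma^2\|w\|_*^2)$ fresh episodes.*

### 4.3 Replicable Bellman Backups

The two executions have different functions $\widehat N$. Part (b) makes them close enough to agree on a matrix $A$, after which Corollary 3.3 applies.

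**Theorem 4.4.** *For $\varepsilon\le1$, there is a $\rho$-canonical algorithm using*
$$\widetilde O\left(\frac{D^{2+o(1)}\sigma^2}{\varepsilon^2\rho^2}+\frac{\mathrm{poly}(D)}{\varepsilon\rho^2}\right)$$
*episodes that returns functions $F_h$. If (1) holds, then $\mathcal N((F_h-P_hf_h)_h)\le\varepsilon$ with probability at least $1-\delta$.*

Theorem 4.1 follows by variance reduction. One call backs up a reference value function at all steps at once, with total variance $O(H^2)$. The remaining corrections have small variance and affect only the lower-order term.

## 5 Replicable $Q$-Function & Policy Estimation with a Generative Model

**Theorem 5.1.** *Let $\varepsilon,\rho,\delta\in(0,1)$. There is a $\rho$-replicable algorithm that, on every discounted linear MDP, returns an $\varepsilon$-optimal deterministic stationary policy and an $\varepsilon$-optimal $Q$-function with probability at least $1-\delta$. It uses*
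$$\widetilde O\left(\frac{d^{2+o(1)}}{(1-\gamma)^3\varepsilon^2\rho^2}\right)$$
*samples from the generative model.*

Here the norm is known, but value iteration needs about $1/(1-\gamma)$ dependent calls, all of which must replicate. We keep each increment small and estimate sums of increments over dyadic intervals, as in private counting (Dwork et al., 2010). The proof is in Appendix D.

## 6 Lower Bounds

**Theorem 6.1.** *Let $d\ge8$ and $0<\delta\le\rho\le10^{-3}$. Consider any $\rho$-replicable algorithm that succeeds with probability at least $1-\delta$.*

1. *In the episodic setting with $H\ge3$ and $\varepsilon\le H/80$, policy estimation takes $\Omega(d^2H^4/(\varepsilon^2\rho^2))$ episodes in the worst case.*
2. *In the discounted setting with $\gamma\ge1/2$ and $\varepsilon\le1/(160(1-\gamma))$, policy estimation and $Q$-function estimation each take $\Omega(d^2/((1-\gamma)^3\varepsilon^2\rho^2))$ samples in the worst case.*

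The proof is in Appendix E. The hard instances are tabular, so part 2 includes the bound that Karbasi et al. (2023) derived conditionally on their multiple coin conjecture.

## 7 Conclusion

We have determined the leading minimax cost of replicable RL in linear MDPs, up to subpolynomial factors. Three questions remain. Can these rates be attained in polynomial time? Can the subpolynomial factor be made polylogarithmic? Is the lower-order term necessary for online exploration?

## References

- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
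- E. Eaton, M. Hussing, M. Kearns, J. Sorrell. Replicable reinforcement learning. *NeurIPS*, 2023.
- E. Eaton, M. Hussing, M. Kearns, A. Roth, S. Sengupta, J. Sorrell. Replicable reinforcement learning with linear function approximation. arXiv:2509.08660, 2025.
- T. Figiel, N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.
- B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. *NeurIPS*, 2021.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.
- M. Hopkins, S. Liu, C. Ye, Y. Yoshida. From generative to episodic: Sample-efficient replicable reinforcement learning. arXiv:2507.11926, 2025.
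- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.
- A. Karbasi, G. Velegkas, L. Yang, F. Zhou. Replicability in reinforcement learning. *NeurIPS*, 2023.
- T. Kitamura et al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: Theory and practice. *ICML*, 2023.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- J. Pitman, M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 1997.
- D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 1987.
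- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
- J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. Preprint, 2023.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
- R. Wang, S. Du, L. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.
- G. Weisz, A. György, T. Kozuno, C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022.

## A Omitted Details from Section 2

*Proof of Lemma 2.4.* By decreasing $\delta$, we may assume $\delta\le\rho$.

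A *trial* with seed $\xi$ runs the base procedure with $\xi$ to obtain $v$, and again with a fresh seed to obtain $(v',\widehat N')$. It returns $v$ if $\widehat N'(v-v')\le4\varepsilon$, and returns nothing otherwise. Let $p(\xi)$ be the largest probability with which a trial returns any one vector.

The seed of our algorithm consists of $I=\lceil\log_2(4/\delta)\rceil$ independent seeds $\xi_i$ and a uniform threshold $\tau\in[0.6,0.8]$. Put $\Delta=\rho/(20I)$ and run $C\Delta^{-2}\log(I/\delta)$ trials for each $\xi_i$. Singletons have VC dimension one. Hence, with probability at least $1-\delta/4$, the frequency of every vector under every $\xi_i$ is within $\Delta$ of its probability.

Take the first $i$ for which some vector has frequency above $\tau$, and output that vector. Output $0$ if there is no such $i$. The canonical value is given by the same rule with true probabilities. When the frequencies are accurate, the two rules agree unless $|p(\xi_i)-\tau|\le\Delta$ for some $i$. That event has probability at most $\rho/2$, so the algorithm is $\rho$-canonical.

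Under the supposition, $\mathbb Ep(\xi)\ge0.96$, and so $\Pr[p(\xi)\ge0.9]\ge0.6$. Except with probability $\delta/2$, the algorithm therefore outputs a vector that its trial returns with probability at least $0.55$. A vector farther than $9\varepsilon$ from $\theta$ is returned only when the second run fails, which has probability at most $0.02$. ∎

## B Omitted Details from Section 3

### B.1 Stable Weights

The next lemma collects standard computations for normalized stable weights (see Pitman and Yor, 1997). Iterating such weights is reminiscent of Ruelle's (1987) cascades.

**Lemma B.1.** *Let $0<\alpha\le1/2$, and let $q$ be a distribution on a countable set. Let $W_z$ be independent positive variables with $\mathbb Ee^{-tW_z}=e^{-t^\alpha}$. Set $p(z)\propto q(z)^{1/\alpha}W_z$ and draw $z^\star\sim p$. For $t\in(0,1]$,*
$$\mathbb Ep(z)=q(z),\qquad \mathbb Ep(z^\star)\ge1-\alpha,$$
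$$\mathbb E\,\#\{z:p(z)\ge t\}\le6t^{-\alpha},\qquad \Pr[p(z^\star)<t]\le12\sqrt t.$$

*Proof.* Put $Y_z=q(z)^{1/\alpha}W_z$ and $Y=\sum_zY_z$. Their Laplace transforms are $e^{-q(z)s^\alpha}$ and $e^{-s^\alpha}$, so $0<Y<\infty$ almost surely. Differentiating the first transform gives
$$\mathbb Ep(z)=\int_0^\infty\mathbb E[Y_ze^{-sY}]\,ds=q(z),$$
$$\mathbb Ep(z)^2=\int_0^\infty s\,\mathbb E[Y_z^2e^{-sY}]\,ds=(1-\alpha)q(z)+\alpha q(z)^2.$$
This proves the first two claims.

Markov's inequality applied to $1-e^{-Y_z/y}$ gives $\Pr[Y_z\ge y]\le2q(z)y^{-\alpha}$. If $q(z)\le1/2$, then
$$\mathbb E(Y-Y_z)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-(1-q(z))s^\alpha}ds=\frac1{\Gamma(1+\alpha)(1-q(z))}\le\frac52.$$
For such $z$, independence yields $\Pr[p(z)\ge t]\le\Pr[Y_z\ge t(Y-Y_z)]\le5q(z)t^{-\alpha}$. At most one $z$ has $q(z)>1/2$, which proves the third claim. Finally,
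$$\Pr[p(z^\star)<t]\le\mathbb E\sum_z\min\{p(z),t\}\le\int_0^t6s^{-\alpha}ds\le12\sqrt t.\qquad∎$$

### B.2 Proof of Lemma 3.2

Set
$$\Lambda=C\log(2D),\quad \alpha=\frac1\Lambda,\quad L=\left\lceil\sqrt{\frac{\log(2D)}{\log\Lambda}}\right\rceil,\quad k=\lceil D^{1/L}\rceil,\quad \tau=\frac{\alpha^L}{2k}.$$
Fix a tree with the $D$ coordinates as leaves at level $0$, the root at level $L$, and at most $k$ children per node. Identify each node with the set of leaves below it. Vectors indexed by a node are padded with zeros when needed.

**The seed.** It consists of a Haar orthogonal matrix $U$, a uniform shift $o\in[0,1)^D$, and weights $W_{v,z}$ as in Lemma B.1 for every internal node $v$ and $z\in\mathbb Z^v$. All are independent.

Let $x=U^\top A^{-1}\theta+o$. Measuring $A^{-\top}Uy/\tau$ reveals $\langle y,x\rangle$ to within $\tau$.

For leaves $i$ and internal nodes $v$, define distributions on $\mathbb Z$ and $\mathbb Z^v$ by
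$$p_i(z)\propto e^{-(z-x_i)^2/2},\qquad p_v(z)\propto W_{v,z}\prod_{c\text{ child of }v}p_c(z_c)^{1/\alpha}.$$
By induction, a node at level $l$ satisfies
$$\log p_v(z)=\alpha^{-l}\langle z,x_v\rangle+\psi_v(z)+\text{const},\tag{2}$$
where the seed determines $\psi_v$ and the constant does not depend on $z$. Define $Z=AU(z^\circ-o)$, where $z^\circ$ is the mode of $p_{\rm root}$, with ties broken lexicographically.

**The procedure.** We build finite lists from the leaves upward.

1. At leaf $i$, estimate $x_i$ to within $\tau$. Let $\mathcal L_i$ contain the integers within $\Lambda+1$ of the estimate.
2. Once a non-root node $c$ has its list, draw $a_c\in\mathcal L_c$ uniformly with fresh coins. Estimate $\langle z-a_c,x_c\rangle$ to within $\tau$ for every $z\in\mathcal L_c$.
3. At an internal node $v$, these estimates and (2) give a score for every $z\in\prod_c\mathcal L_c$. Up to a common constant, the score is within $\alpha^{-L}k\tau=1/2$ of $\log p_v(z)$. Let $\mathcal L_v$ contain the vectors whose score is within $\Lambda+1$ of the best.
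4. Return $AU(\hat z-o)$, where $\hat z$ has the best score at the root.

**The output is $Z$.** For the analysis, draw $z^\star\sim p_{\rm root}$. Condition on $U$, $o$ and the weights at levels up to $l$. Then $z^\star$ has law $\prod_{v\text{ at level }l}p_v$. This follows by downward induction from the first claim of Lemma B.1 and the independence of the weights at different nodes.

Let $G$ be the event that
$$\|z^\star-x\|_\infty\le\Lambda,\qquad p_v(z_v^\star)\ge e^{-\Lambda}\text{ for all internal }v,\qquad p_{\rm root}(z^\star)>3/4.$$
Gaussian tails and Lemma B.1 give
$$\Pr[G^c]\le O(De^{-\Lambda})+12LDe^{-\Lambda/2}+4\alpha\le10^{-3}.$$
Define
$$\mathcal L_v^+=\{z\in\mathbb Z^v:\|z-x_v\|_\infty\le2\Lambda,\ p_v(z)\ge e^{-3\Lambda}\},$$
omitting the second condition at leaves. Then $\mathbb E|\mathcal L_v^+|\le\max\{4\Lambda+1,6e^3\}\le5\Lambda$.

On $G$, induction gives $z_v^\star\in\mathcal L_v\subseteq\mathcal L_v^+$ for all $v$. Indeed, $\log p_v(z_v^\star)\ge-\Lambda$, so $z_v^\star$ is kept, and every kept vector has log-probability at least $-2\Lambda-2$. At the root, $z^\star=z^\circ$, and its log-probability exceeds all others by more than $\log3>1$. Thus $\hat z=z^\circ$.

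**Error and cost.** Given $U$, the vector $x\bmod1$ is uniform. Translating $x$ by an integer vector only relabels the i.i.d. weights. Therefore $z^\star-x$ and the sets $\mathcal L_v^+-x_v$ are independent of $U$. For each fixed $y$,
$$\mathbb E\|AUy\|^2=\frac{|y|^2}{D}\ell(A)^2,\qquad \mathbb E\|A^{-\top}Uy\|_*^2=\frac{|y|^2}{D}\ell_*(A)^2.$$
It follows that $\mathbb E[\mathbf 1_G\|Z-\theta\|^2]\le\Lambda^2\ell(A)^2$.

Step 1 has expected cost $\ell_*(A)^2/\tau^2$. On $G$, the cost of step 2 at node $c$, averaged over $a_c$, is at most
$$\frac4{\tau^2}\sum_{z\in\mathcal L_c^+}\|A^{-\top}U(z-x_c)\|_*^2.$$
This has expectation at most $80\Lambda^3(|c|/D)\,\ell_*(A)^2/\tau^2$. The nodes at each level partition the coordinates. Hence, restricted to $G$, the expected total cost is at most $81L\Lambda^3\ell_*(A)^2/\tau^2$, and the expected number of requests is at most $6L\Lambda D$.

Three applications of Markov's inequality prove the lemma with $\kappa=10^5L\Lambda^3/\tau^2$. Since $\tau^{-2}=4k^2\Lambda^{2L}$, this is $D^{o(1)}$. ∎

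## C Omitted Details from Section 4

### C.1 Proof of Lemma 4.2

Set
$$K=\lceil CD\log(2D/\mu)\rceil,\quad B=40\sqrt d\,KH^3,\quad \beta=2\sqrt d\,\mu,\quad \zeta=\frac\eta{4B},\quad n=\left\lceil\frac{Cd^3K^2\log(K/\mu)}{\zeta\mu}\right\rceil.$$

**Regression and planning.** The procedure stores batches of $n$ episodes. Let $\widehat{\mathbb E}_j$ be the average over batch $j$, and let $M_{j,h}$ be the value of $M_h$ when that batch is played. With weights $\omega_{j,h}=1/\max\{1,|\phi_h|_{M_{j,h}^{-1}}\}$ and sums over stored batches, define
$$M_h=\mu^2I+\sum_j\widehat{\mathbb E}_j[\omega_{j,h}\phi_h\phi_h^\top],\qquad \hat\theta_h(V)=M_h^{-1}\sum_j\widehat{\mathbb E}_j[\omega_{j,h}\phi_hV(s_{h+1})].$$
Write $\widehat P_hV=\langle\phi,\hat\theta_h(V)\rangle$, and note that $b_h\le1/\mu$.

For nonnegative rewards $g$, the routine $\mathrm{Plan}(g)$ sets $V_{H+1}=0$ and computes
$$Q_h=\mathrm{clip}_{[0,1]}(g_h+\widehat P_hV_{h+1}),\qquad V_h=\max_aQ_h(\cdot,a),$$
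together with the greedy policy. Ties are always broken by a fixed rule.

**Exploration.** Let $\nu_0$ be any policy. In round $k=1,2,\dots$:

1. Let $\pi_k$ be the greedy policy of $\mathrm{Plan}(3\beta b)$.
2. Play $n$ episodes of the following policy $\nu_k$. In each episode, choose $j\in\{0,\dots,k-1\}$ and $h\in[H]$ uniformly. Follow $\nu_j$ before step $h$ and $\pi_k$ from step $h$ onward.
3. If $\widehat{\mathbb E}_k\sum_hb_h\ge2H$, store the batch. Otherwise, discard it and stop.

Storing a batch multiplies $\det M$ by at least
$$1+\widehat{\mathbb E}_k\sum_h\frac{b_h^2}{\max\{1,b_h\}}\ge1+\widehat{\mathbb E}_k\sum_h(b_h-1)\ge2.$$
After $k$ stored batches, we therefore have $2^k\le(1+k/\mu^2)^D$. So there are at most $K$ rounds.

**Concentration.** Define
$$X_{j,h}(V)=\widehat{\mathbb E}_j\left[\omega_{j,h}M_{j,h}^{-1/2}\phi_h\big(V(s_{h+1})-P_hV(s_h,a_h)\big)\right].$$
Then
$$M_h\big(\hat\theta_h(V)-\theta_h(V)\big)=\sum_jM_{j,h}^{1/2}X_{j,h}(V)-\mu^2\theta_h(V).\tag{3}$$
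Given the past, $X_{j,h}(V)$ averages $n$ independent centered vectors. If $0\le V\le1$, these have norm at most $1$ and second moment at most $\mathbb E^{\nu_j}V(s_{h+1})$.

Every value function produced by Plan in this proof belongs to
$$\mathcal V=\left\{\max_a\mathrm{clip}_{[0,1]}\big(\langle\phi(\cdot,a),v\rangle+|T\phi(\cdot,a)|\big):|v|,\|T\|_{\rm op}\le6K/\mu^2\right\},$$
where $T$ is a $d\times d$ matrix. This class has a sup-norm net of radius $\mu/(10K)$ and log-size $O(d^2\log(K/\mu))$. Apply Bernstein's inequality to each coordinate, take a union bound, and use $2\sqrt{\zeta m\mu}\le\zeta m+\mu$ for $m\ge0$. With probability at least $0.999$,
$$|X_{j,h}(V)|\le\frac{\zeta\,\mathbb E^{\nu_j}V(s_{h+1})+\mu}{K}\qquad\text{for all }j,h\text{ and }V\in\mathcal V.$$
Since $M_h\succeq M_{j,h}\succeq\mu^2I$, equation (3) and Cauchy–Schwarz give, in round $k$,
$$|\widehat P_hV-P_hV|\le b_h\Big(\zeta\max_{j<k}\mathbb E^{\nu_j}V(s_{h+1})+\beta\Big).\tag{4}$$

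Also, $\sum_hb_h\in[0,H/\mu]$. By a Chernoff bound, a round with $\mathbb E^{\nu_k}\sum_hb_h>4H$ stops with probability at most $e^{-n\mu/2}$. So, with probability at least $0.999$, the last round satisfies
$$\mathbb E^{\nu_k}\sum_hb_h\le4H.\tag{5}$$
Assume (4) and (5), and let $k$ be the last round.

**Part (a).** Let $Q,V$ come from $\mathrm{Plan}(3\beta b)$. We show by backward induction that
$$\max_{j<k}\mathbb E^{\nu_j}V_h(s_h)\le20\beta KH^2.$$
This holds for $h=H+1$. Suppose it holds at all steps after $h$. As $20\zeta KH^2\le1$, inequality (4) implies, for $t\ge h$,
$$\min\{1,\beta b_t+P_tV_{t+1}\}\le Q_t\le5\beta b_t+P_tV_{t+1}.\tag{6}$$
Thus $V_h(s)\le5\beta\,\mathbb E^{\pi_k}[\sum_{t\ge h}b_t\mid s_h=s]$. The policy $\nu_k$ selects each pair $(j,h)$ with probability at least $1/(KH)$, so (5) completes the induction.

The reward $\mu b_h/H$ is at most $\min\{1/H,\beta b_h\}$. By the left side of (6), its optimal value is at most $V_1(s_1)$. Hence $(\mu/H)\mathcal N(b)\le20\beta KH^2$, which is (a).

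**Part (b).** By homogeneity, it suffices to define $\widehat N(u)$ and $\pi_u$ for $|u|=H^{-1/2}$. Run $\mathrm{Plan}(g)$ with $g_h=|\langle\phi,u_h\rangle|$. Let $\pi_u$ be its greedy policy, and set $\widehat N(u)=V_1(s_1)+\lambda|u|$.

Put $\Delta_h=|\widehat P_hV_{h+1}-P_hV_{h+1}|$. The optimal values $Q^g,V^g$ for the reward $g$ lie in $[0,1]$. Therefore
$$Q_h\le g_h+P_hV_{h+1}+\Delta_h,\qquad (Q_h^g-Q_h)_+\le P_h(V_{h+1}^g-V_{h+1})_++\Delta_h.$$
Unroll the first inequality along $\pi_u$ and the second along an optimal policy for $g$. We obtain
$$|V_1(s_1)-\mathcal N(u)|\le\mathcal N(\Delta),\qquad \mathbb E^{\pi_u}\sum_hg_h\ge\mathcal N(u)-2\mathcal N(\Delta).$$
Switching from any policy $\pi$ to $\pi_u$ at step $h$ also shows that $\mathbb E^\pi V_h(s_h)\le\mathcal N(u)+\mathcal N(\Delta)$. Now (4) and (a) give
$$\mathcal N(\Delta)\le B\big(\zeta\mathcal N(u)+\zeta\mathcal N(\Delta)+\beta\big).$$
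Since $B\zeta\le1/2$, we conclude that $2\mathcal N(\Delta)\le4B(\zeta\mathcal N(u)+\beta)=\eta\|u\|$.

**Part (c).** Set $\tilde\theta=(\hat\theta_h(f_h))_h$ and $X_j=(X_{j,h}(f_h))_h$. By (1), each played batch has $\mathbb E[|X_j|^2\mid\text{past}]\le\sigma^2/n$. By Markov's inequality, with probability at least $0.999$,
$$\sum_j|X_j|\le1000K\sigma/\sqrt n\le\sigma\sqrt{\mu/B}.$$
Equation (3) then gives $|\tilde\theta-\theta|_M\le\sigma\sqrt{\mu/B}+\mu\sqrt D$. Squaring proves (c). ∎

### C.2 Proof of Lemma 4.3

First suppose $\|w\|_*\le1/2$. Start with $S_0=0$. In episode $i=1,\dots,m$, put $u=M^{-1}S_{i-1}$ and play $\pi_u$. With $\epsilon_h=\mathrm{sign}\langle\phi_h,u_h\rangle$, record
$$\Phi_i=(\epsilon_h\phi_h)_h,\qquad Y_i=\sum_h\epsilon_hf_h(s_{h+1}),\qquad c_i=\lambda u/|u|.$$
If $u=0$, play any policy and take $c_i=0$. Update $S_i=S_{i-1}+w-\Phi_i-c_i$.

By (b),
$$\mathbb E[\langle u,\Phi_i+c_i\rangle\mid\text{past}]\ge(1-\eta)\|u\|\ge\langle u,w\rangle.$$
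So the cross term in the expansion of $|S_i|_{M^{-1}}^2$ has nonpositive expectation.

We next bound the increments. By (a), every $y$ satisfies $\|y\|\le(B+\lambda/\mu)|y|_M\le(2\lambda/\mu)|y|_M$. Hence $|w|_{M^{-1}}\le\lambda/\mu\le\mu^{-1/2}$. The same bound holds for $|c_i|_{M^{-1}}$, because $M\succeq\mu^2I$. Finally, $\mathbb E|\Phi_i|_{M^{-1}}^2\le\mathbb E\sum_hb_h^2\le B/\mu$. Together, these give
$$\mathbb E|S_m|_{M^{-1}}^2\le9mB/\mu.\tag{7}$$

Our estimate is $\hat y=(\sum_iY_i+\langle S_m,\tilde\theta\rangle)/m$. It satisfies
$$m(\hat y-\langle w,\theta\rangle)=\sum_i(Y_i-\langle\Phi_i,\theta\rangle)+\langle S_m,\tilde\theta-\theta\rangle-\sum_i\langle c_i,\theta\rangle.$$
The first term is a sum of martingale differences over episodes and steps. By (1), its second moment is at most $m\sigma^2$. By (7) and (c), the second term has second moment at most $18m\bar\sigma^2$. The third is at most $m\lambda\sqrt D$ in absolute value. The root mean square error of $\hat y$ is therefore at most $6\bar\sigma/\sqrt m+\lambda\sqrt D$.

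For general $w\ne0$, define $\widehat N_*(w)=\sup_{u\ne0}\langle w,u\rangle/\widehat N(u)$ and $t=3\widehat N_*(w)$. By (b), $2\|w\|_*\le t\le4\|w\|_*$. Apply the procedure to $w/t$ with $m=\lceil576t^2\bar\sigma^2\rceil$, and multiply the result by $t$. The root mean square error is at most $1/2$, so the error is at most $1$ with probability at least $3/4$. ∎

### C.3 Proof of Theorem 4.4

**Parameters.** Consider any norm with $\mu|u|\le\|u\|\le2D|u|$. A matrix with $\Psi(A)\le1$ has $\|A\|_F\le1/\mu$ and $\|A^{-1}\|_F\le2D\bar D$. Rounding its entries to multiples of $(\mu/(2D))^C$ preserves invertibility and leaves $\Psi\le2$. Hence there is a set $\mathcal G$ of invertible matrices, depending only on $D$ and $\mu$, such that
$$\log|\mathcal G|=O(D^2\log(2D/\mu)),\qquad \min_{A\in\mathcal G}\Psi(A)\le2.$$

Put $J=\lceil\log_2(1000|\mathcal G|)\rceil$ and $\eta=1/(4000J)$. Take $\lambda$ and the norm from Lemma 4.2, and $R$ from Corollary 3.3. The ratio $\lambda/\mu\ge1$ is polynomial in $D$ and $\log(1/\mu)$. We can therefore choose $\mu=\varepsilon/\mathrm{poly}(D,\log(2/\varepsilon))$ so that
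$$\lambda^2\le\mu,\qquad 16\lambda\sqrt{DR}\le1.$$
The norm then satisfies $\mu|u|\le\|u\|\le2D|u|$. It depends on the MDP but not on the data.

**Agreeing on a matrix.** Run the procedure of Lemma 4.2. Define $\widehat\Psi$ like $\Psi$, with $\widehat N$ and $\widehat N_*$ in place of the two norms. On event (b), $e^{-2\eta}\le\widehat\Psi/\Psi\le e^{2\eta}$.

Include independent unit exponentials $(E_A)_{A\in\mathcal G}$ in the seed, and choose the matrix minimizing $E_A\widehat\Psi(A)^J$. Let $A^\circ$ minimize $E_A\Psi(A)^J$. The law of $A^\circ$ is proportional to $\Psi^{-J}$, so
$$\Pr[\Psi(A^\circ)>4]\le|\mathcal G|2^{-J}\le10^{-3}.$$
Let $T_1<T_2$ be the two smallest values of $E_A\Psi(A)^J$, and let $q=\sum_A\Psi(A)^{-J}$. By memorylessness, for $t\ge1$,
$$\Pr[T_2>tT_1]\ge\mathbb Ee^{-q(t-1)T_1}=1/t.$$
Taking $t=e^{4\eta J}$ shows that we choose $A^\circ$ except with probability $10^{-3}$.

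**Rounding.** Apply Corollary 3.3 to the chosen matrix, with an independent seed and with measurements from Lemma 4.3. With probability at least $1-0.003-0.002-0.01>0.98$, the result is within $\varepsilon$ of $\theta$ and equals a value determined by the MDP and the seed. On the same event, $\widehat N$ approximates the norm as Lemma 2.4 requires. The number of episodes is
$$\widetilde O\big(\mathrm{poly}(D)/\mu+\kappa D+(\sigma^2+BD\mu)R\big)=\widetilde O\big(D^{2+o(1)}\sigma^2/\varepsilon^2+\mathrm{poly}(D)/\varepsilon\big).$$
Replace $\varepsilon$ by $\varepsilon/9$ and apply Lemma 2.4 to obtain $v$. Return $F_h=\langle\phi,v_h\rangle$. The claim follows because $\mathcal N\le\|\cdot\|$. ∎

### C.4 Proof of Theorem 4.1

For functions $Q_h$ with values in $[0,H-h+1]$, define
$$V_h=\max_aQ_h(\cdot,a),\qquad V_{H+1}=0,\qquad e_h=Q_h-r_h-P_hV_{h+1}.$$
Let $\hat\pi$ be greedy for $Q$. We first record two consequences of a small residual $e$.

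**Values.** Unrolling the Bellman equations gives
$$V_h(s)-V_h^{\hat\pi}(s)\le\mathbb E^{\hat\pi}\Big[\sum_{t\ge h}|e_t|\,\Big|\,s_h=s\Big],\qquad V_h^\star(s)-V_h(s)\le\mathbb E^{\pi^\star}\Big[\sum_{t\ge h}|e_t|\,\Big|\,s_h=s\Big].$$
Thus $\hat\pi$ is $2\mathcal N(e)$-optimal. Let $e_{\ge h}$ denote $e$ with its earlier components set to zero. Switching policies at step $h$ yields
$$\max_\pi\mathbb E^\pi|V_h-V_h^\star|(s_h)\le2\mathcal N(e_{\ge h}).\tag{8}$$

**Variances.** Put $\bar V_h=H-V_h\in[0,H]$. For every action, $\bar V_h\le P_h\bar V_{h+1}+|e_h|$, and so $\bar V_h^2-(P_h\bar V_{h+1})^2\le2H|e_h|$. For every policy, telescoping gives
$$\mathbb E^\pi\sum_h\mathrm{Var}_{P_h}V_{h+1}\le\mathbb E^\pi\sum_h\big(\bar V_{h+1}(s_{h+1})^2-\bar V_h(s_h)^2+2H|e_h|\big)\le H^2+2H\mathcal N(e).\tag{9}$$

**One epoch.** By rescaling, Theorem 4.4 applies with the same bound when $|f_h|\le H$ and the accuracy is at most $H$. Suppose $Q^0$ has residual $\mathcal N(e^0)\le2u\le H$. We construct $Q$ with $\mathcal N(e)\le u$.

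1. Apply Theorem 4.4 to $f_h=V_{h+1}^0$ for all $h$, with $\sigma^2=3H^2$ and accuracy $u/2$. Call the result $F$.
2. For $h=H,\dots,1$, apply Theorem 4.4 to $f_h=V_{h+1}-V_{h+1}^0$, with the other components zero. Use $\sigma^2=6Hu$ and accuracy $u/(2H)$. Let $G_h$ be component $h$ of the result, and set
$$Q_h=\mathrm{clip}_{[0,H-h+1]}(r_h+F_h+G_h).$$

The variance bound in step 1 follows from (9). Clipping cannot increase the residual, so
$$|e_h|\le|F_h-P_hV_{h+1}^0|+|G_h-P_h(V_{h+1}-V_{h+1}^0)|.$$
If the calls made before the one at step $h$ are accurate, then $\mathcal N(e_{\ge h+1})\le u$. Applying (8) to $V$ and $V^0$ gives, for every policy,
$$\mathbb E^\pi(V_{h+1}-V_{h+1}^0)^2(s_{h+1})\le H(2u+4u).$$
This justifies the variance bound in step 2. By induction, $\mathcal N(e)\le u$.

**Total cost.** Start with $Q^0=0$ and $u=H/2$. Halve $u$ after each epoch, stop after the first epoch with $u\le\varepsilon/2$, and output the greedy policy. There are $E=O(\log(2H/\varepsilon))$ epochs.

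Use parameter $\rho/(4E)$ in step 1 and $\rho/(4EH)$ in step 2, and divide $\delta$ equally among all calls. The algorithm is then $\rho/2$-canonical. Step 1 costs
$$\widetilde O\big(D^{2+o(1)}H^2/(u^2\rho^2)+\mathrm{poly}(D)/(u\rho^2)\big).$$
Step 2 costs $\widetilde O(\mathrm{poly}(D)/(u\rho^2))$, because its variance is proportional to $u$. Summing over epochs and substituting $D=dH$ proves the theorem. ∎

## D Omitted Details from Section 5

In this appendix, $H=1/(1-\gamma)$.

**Lemma D.1.** *Given $V$, a positive function $\sigma$ on $\mathcal S\times\mathcal A$ and $\eta\le1$, a $\rho$-canonical algorithm $\mathrm{Fit}(V,\sigma,\eta)$ uses $\widetilde O(d^{2+o(1)}/(\eta^2\rho^2))$ samples and returns a function $F$. If $\mathrm{Var}_PV\le\sigma^2$, then $|F-PV|\le\eta\sigma$ everywhere with probability at least $1-\delta$.*

*Proof.* Restrict to the span of the features, and use the known norm $\|y\|=\max_{s,a}|\langle\phi(s,a),y\rangle|/\sigma(s,a)$. Its dual ball is the convex hull of the vectors $\pm\phi/\sigma$. By Carathéodory's theorem, any $w$ can be written as $\sum_ic_i\phi(s_i,a_i)/\sigma(s_i,a_i)$, with at most $d+1$ terms and $\sum_i|c_i|\le\|w\|_*$.

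Sample pair $i$ exactly $\lceil4|c_i|\|w\|_*\rceil$ times, and combine the sample means of $V$ with coefficients $c_i/\sigma(s_i,a_i)$. The result is unbiased, has variance at most $1/4$, and uses at most $d+1+4\|w\|_*^2$ samples. Now fix $A$ with $\Psi(A)\le1$, and apply Corollary 3.3 and Lemma 2.4 with accuracy $\eta/9$. ∎

*Proof of Theorem 5.1.* Write $\mathcal T^\pi V(s)=(r+\gamma PV)(s,\pi(s))$. An epoch receives $(V_0,\pi_0)$ with
$$0\le V_0\le\mathcal T^{\pi_0}V_0,\qquad V^\star-V_0\le u\le H,$$
and returns such a pair with $u/2$ in place of $u$. The first condition implies $V_0\le V^{\pi_0}\le V^\star$. We analyze an epoch assuming that its calls are accurate.

**Reference backup.** Let $F_1$ be $\mathrm{Fit}(V_0,H,1/H)$ clipped to $[0,H]$, and let $F_2=\mathrm{Fit}(V_0^2,H^2,1/H)$. Then $F_2-F_1^2$ is within $3H$ of $\mathrm{Var}_PV_0$. Thus $\sigma^2=(F_2-F_1^2)_++3H$ satisfies
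$$\mathrm{Var}_PV_0\le\sigma^2,\qquad \sigma\le\sqrt{\mathrm{Var}_PV^\star}+u+\sqrt{6H}.$$
Set $c=1/48$, $\eta=c\min\{u,1\}/H^{3/2}$ and $F=\mathrm{Fit}(V_0,\sigma,\eta)$.

**Iteration.** Choose $T=2^m\in[2H,4H)$ and set $G_0=0$. For $t=0,\dots,T-1$:

1. If $t>0$, let $2^j$ be the largest power of two dividing $t$, and set
$$G_t=G_{t-2^j}+\mathrm{Fit}\big(V_t-V_{t-2^j},\ 2^ju/H,\ c2^{-j}/m\big).$$
2. Set $Q_t=r+\gamma(F+G_t-\eta\sigma-cu/H)$.
3. At each state with $\max_aQ_t>V_t$, set $V_{t+1}=\min\{\max_aQ_t,V_t+u/H\}$ and let $\pi_{t+1}$ be greedy for $Q_t$. At other states, keep $V_t$ and $\pi_t$.

Each increment of $V_t$ lies in $[0,u/H]$, so the variance bounds in step 1 hold. The function $G_t$ sums at most $m$ estimates, and hence is within $cu/H$ of $P(V_t-V_0)$. With $b=2\gamma(\eta\sigma+cu/H)$, we get
$$r+\gamma PV_t-b\le Q_t\le r+\gamma PV_t.$$
The right inequality preserves $V_t\le\mathcal T^{\pi_t}V_t$.

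Let $P_\star$ be the transition matrix of $\pi^\star$, and evaluate state-action functions at $(s,\pi^\star(s))$. Put $e=(I-\gamma P_\star)^{-1}b$ and $\Delta_t=V^\star-V_t$. The left inequality gives
$$\Delta_{t+1}\le\max\{\Delta_t-(1-\gamma)u,\ \gamma P_\star\Delta_t+b\}.$$
By induction, $\Delta_t\le e+\gamma^tu$.

To bound $e$, note that the Bellman equation gives $\gamma^2\mathrm{Var}_PV^\star\le\gamma P_\star(V^\star)^2-(V^\star)^2+2H$. Hence $(I-\gamma P_\star)^{-1}\gamma^2\mathrm{Var}_PV^\star\le2H^2$. By Cauchy–Schwarz, $(I-\gamma P_\star)^{-1}\gamma\sqrt{\mathrm{Var}_PV^\star}\le\sqrt{2H^3}$. It follows that
$$e\le2\eta\big((\sqrt2+\sqrt6)H^{3/2}+Hu\big)+2cu\le12cu=u/4.$$
Since $\gamma^T<1/4$, we have $\Delta_T\le u/2$, as required.

**Total cost.** Give the three reference calls parameter $\rho_0$, and give each call at scale $2^j$ parameter $\rho_02^j/(Tm)$. There are $T/2^{j+1}$ calls at that scale, so the parameters in an epoch sum to at most $4\rho_0$. Up to a factor $\widetilde O(d^{2+o(1)})$, the epoch costs
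$$\frac{H^3}{\min\{u,1\}^2\rho_0^2}+\sum_{j<m}\frac{T}{2^{j+1}}\cdot4^j\cdot\frac{T^2}{4^j\rho_0^2}=O\left(\frac{H^3}{\min\{u,1\}^2\rho_0^2}\right).$$

Start from $V_0=0$, any policy and $u=H$. After $E=O(\log(2H/\varepsilon))$ epochs, we have $(V,\pi)$ with error at most $\varepsilon/2$. Return $\pi$ and $\widehat Q=r+\gamma\,\mathrm{Fit}(V,H,\varepsilon/(2H))$, using parameter $\rho_0$ for the last call. Taking $\rho_0=\rho/(8E+2)$ and dividing $\delta$ among the calls completes the proof. ∎

## E Omitted Details from Section 6

**Lemma E.1.** *Consider instances indexed by $\theta\in\mathcal K=[-1,1]^m$. Suppose that:*

1. *each output is correct on at most an $e^{-m/32}$ fraction of $\mathcal K$;*
2. *for every query or episode, the KL divergence between the observations under $\theta$ and $\theta'$ is at most $\chi\|\theta-\theta'\|_\infty^2$.*

*Then a $\rho$-replicable algorithm with error probability $\delta\le\rho\le10^{-3}$ needs $n=\Omega(m^2/(\chi\rho^2))$ observations.*

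*Proof.* Given the internal randomness, call $\theta$ *good* if some correct output has probability above $3/4$. Fix $\theta$. By replicability, the chance that no output has probability above $3/4$ is at most $4\rho$. The chance that an incorrect output does is at most $4\delta/3$. We can therefore fix the internal randomness so that at least a $1-6\rho$ fraction of $\mathcal K$ is good.

Partition the good set into sets $C_y$ according to the likely output $y$. Put $t=\min\{1,(8n\chi)^{-1/2}\}$. By the KL chain rule and Pinsker's inequality, parameters within $\ell_\infty$-distance $2t$ induce output laws within total variation $1/2$. This holds for adaptive algorithms. Hence the sets $C_y+t\mathcal K$ are disjoint subsets of $(1+t)\mathcal K$.

The Brunn–Minkowski inequality and assumption 1 give
$$\mathrm{vol}(C_y+t\mathcal K)\ge\big(\mathrm{vol}(C_y)^{1/m}+t\,\mathrm{vol}(\mathcal K)^{1/m}\big)^m\ge(1+33t/32)^m\,\mathrm{vol}(C_y).$$
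Summing over $y$ yields $(1-6\rho)(1+33t/32)^m\le(1+t)^m$. Therefore
$$1+mt/64\le(1-6\rho)^{-1}\le1+7\rho.$$
So $t\le448\rho/m<1$, which proves the claim. ∎

*Proof of Theorem 6.1.* Both constructions have two actions and at most $d$ state-action pairs. With one-hot features, they are linear MDPs. We use $\mathrm{KL}(\mathrm{Be}(p)\|\mathrm{Be}(q))\le(p-q)^2/(q(1-q))$.

**Part 1.** Put $k=\lfloor d/2\rfloor-3$, $T=\lfloor H/3\rfloor$, $m=kT$ and $\beta=4\varepsilon/T\le1/4$. The states are an initial waiting state, states $x_1,\dots,x_k$, and two absorbing states, good and bad.

At step $h\le T$, the waiting state moves to a uniformly random $x_i$ with probability $1/(T-h+1)$, and otherwise stays. Each episode thus meets one uniformly random pair $(h,i)\in[T]\times[k]$. At that $x_i$, action $a\in\{-1,1\}$ leads to the good state with probability $1/2+a\beta\theta_{h,i}$, and to the bad state otherwise. The only reward is $1$ in the good state during each of the last $T$ steps.

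A policy whose mean actions form the vector $y\in[-1,1]^m$ has suboptimality
$$\frac{4\varepsilon}{m}\sum_{j=1}^m(|\theta_j|-y_j\theta_j).$$
For uniform $\theta$, the summands are independent, lie in $[0,2]$ and have mean $1/2$. By Hoeffding's inequality, the policy is $\varepsilon$-optimal on at most an $e^{-m/32}$ fraction of $\mathcal K$. Each episode has one transition that depends on $\theta$, so we may take $\chi=6\beta^2$. Lemma E.1 gives $\Omega(d^2H^4/(\varepsilon^2\rho^2))$.

**Part 2.** We use a variant of the construction of Azar et al. (2013). Put $H=1/(1-\gamma)$, $m=\lfloor d/4\rfloor-1$ and $\beta=80\varepsilon/H^2\le1/(2H)$. The states are $x_1,\dots,x_m$, $y_0,\dots,y_m$ and an absorbing sink.

The two actions at $x_i$ lead to $y_i$ and $y_0$. State $y_i$ gives reward $1$, stays with probability $p_i$, and otherwise enters the sink. All other rewards are zero. Set $p_0=\gamma$ and $p_i=\gamma+\beta\theta_i$ for $i\ge1$.

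The difference between the optimal action values at $x_i$ is
$$\frac{\gamma^2\beta\theta_i}{(1-\gamma p_i)(1-\gamma^2)}.$$
Its magnitude is at least $\beta H^2|\theta_i|/20=4\varepsilon|\theta_i|$. Whenever $|\theta_i|>1/2$, a correct policy or $Q$-function must therefore favor the action indicated by the sign of $\theta_i$. So each output is correct on at most a $(3/4)^m\le e^{-m/32}$ fraction of $\mathcal K$.

Since $p_i(1-p_i)\ge1/(8H)$, we may take $\chi=8H\beta^2=O(\varepsilon^2/H^3)$. Lemma E.1 gives $\Omega(d^2/((1-\gamma)^3\varepsilon^2\rho^2))$. ∎
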